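# GUESSING AN OUTPUT FROM THE PAST AND FROM THE FUTURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

One observer knows the outputs of a stationary process before time 0, another knows those after time 0, and each forms the conditional distribution of the output at time 0. We ask which joint laws the two guesses and the output can have. There are two evident restrictions: each guess must be calibrated, and the two must have the same average entropy. For processes with two symbols we show that there is no other restriction, even if the process must be ergodic. For three symbols we show that this is false, for a reason connected with nonamenability. It remains true on every finite alphabet for laws of finite support.

## Introduction

Let $(X_t)$ be a stationary process with values in a finite set $\Sigma$, $|\Sigma|\ge2$, and let $\Delta$ be the set of probability vectors on $\Sigma$. Put
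$$S=P(X_0=\cdot\mid X_{-1},X_{-2},\dots),\qquad R=P(X_0=\cdot\mid X_1,X_2,\dots).$$
Ornstein [12] showed that $S$ is the almost sure limit of guesses that use finitely many outputs and no knowledge of the process. With time reversed, the same scheme finds $R$. If we run it on both sides of one missing output, we therefore get two answers. How can these answers be related to each other and to the truth?

Call a law $\lambda$ of a triple $(S,X,R)\in\Delta\times\Sigma\times\Delta$ *realizable* if it is the law of $(S,X_0,R)$ for some stationary process. A realizable law is *coherent*, meaning that
$$P(X=\cdot\mid S)=S,\qquad P(X=\cdot\mid R)=R.$$
It is also *balanced*, meaning that the average entropies $E\,H(S)$ and $E\,H(R)$ are equal, since both are the entropy of the process.

**THEOREM 1.** *If $\Sigma$ has two symbols, every coherent balanced law is realized by an ergodic process.*

**THEOREM 2.** *If $\Sigma$ has three symbols, there is a coherent balanced law that is not realized by any stationary process.*

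**THEOREM 3.** *For any finite $\Sigma$, every coherent balanced law of finite support is realized by an ergodic process. These laws are weakly dense in the coherent balanced laws.*

Thus the realizable laws form a closed set for two symbols and not for three. The obstruction in Theorem 2 cannot be detected by an inequality $E\,\Phi(S,X,R)\ge0$ with $\Phi$ continuous. We do not have a full description for three or more symbols. Nor do we know whether the process in Theorem 1 can be taken isomorphic to a Bernoulli shift.

For two symbols the answer is explicit. Identify a guess with the probability that it gives to 1. By Theorem 1 and the criterion in [2, Proposition 4.1], the law of a pair $(S,R)$ comes from an ergodic process exactly when $ES=ER$, $EH(S)=EH(R)$, and
$$E[S;\,S\in I]+E[R;\,R\in J]\le ES+P(S\in I,\,R\in J)$$
for all Borel sets $I,J$. For example, the two guesses can be independent, each equal to $0$ or $\frac12$ with equal probability, with $X_0=1$ exactly when both are $\frac12$.

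Averaging a coherent law with its mirror image, in which $S$ and $R$ are exchanged, makes it balanced. So every extremal problem for $E\,\Phi(S,R)$ with $\Phi$ symmetric has the same value for the past and future of a binary ergodic process as for two arbitrary sources of information. In particular, for $0<\delta<\frac12$, the sharp bound $P(|S-R|\ge1-\delta)\le2\delta/(1+\delta)$ of Burdzy and Pal [1] is attained by such a process.

Coherent laws, without any stationary structure, are studied in [2], [4] and [5]. Ellison, Mahoney and Crutchfield [6] study the joint behaviour of the forward and backward predictors of a given process. Cohen, Merhav and Weissman [3] use the equality of entropies to bound the difference between the losses in two scanning orders. We know of no earlier work on which joint laws occur.

Several of our tools are borrowed. The recycling of randomness in Lemma 2 is a form of "bits back" coding [7]. Lemma 3 is a version of the leftover hash lemma [8], Lemma 4 is Kuhn's passage from behaviour strategies to mixed strategies [10], and Lemma 5 uses the forward and backward martingales of [11]. The almost invariant measures in the proof of Theorem 2 are of the kind that define weakly compact actions in [13].

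We now begin the construction. It is easy to make a process accompanied by two calibrated forecasts with the desired joint law: take independent triples. The difficulty is to make the forecasts readable from the outputs. We will do this by lowering the entropy of the outputs while keeping the forecasts calibrated.

Entropies are in bits. Fix a coherent balanced law $\lambda$ and put $h=EH(S)=EH(R)$. Let $\theta$ be a Borel automorphism of a standard Borel space $\Omega$. A *block of length $N$* is a random triple $(A,Y,B)$ with the following properties. The *output* $Y=(Y(1),\dots,Y(N))$ lies in $\Sigma^N$, the variables $A$ and $B$ lie in $\Omega^k\times F$ for some $k\ge0$ and some finite set $F$, and:

(i) Each of the $k$ coordinates of $B$ in $\Omega$ is obtained from the corresponding coordinate of $A$ by applying a power $\theta^d$. The exponents are random, but bounded by a constant $D$. We choose them as Borel functions of $(A,B)$.

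(ii) If
$$S(t)=P(Y(t)=\cdot\mid A,Y(1),\dots,Y(t-1)),\qquad R(t)=P(Y(t)=\cdot\mid B,Y(t+1),\dots,Y(N)),$$
then each triple $(S(t),Y(t),R(t))$ has law $\lambda$.

We call this sequence of $N$ triples the *word* of the block. The chain rule gives
$$H(Y\mid A)=H(Y\mid B)=Nh.\tag{1}$$
Independent copies of a block, placed end to end, form a block.

**LEMMA 1.** *If $\Sigma=\{0,1\}$, or if $\lambda$ has finite support, then for suitable $\Omega$ and $\theta$ there is a block of length 1.*

PROOF. If the support is finite, take $k=0$, $A=S$ and $B=R$.

Suppose $\Sigma=\{0,1\}$. Fix everywhere defined Borel versions $K_a(s,\cdot)$ of the law of $R$ given $S=s,\ X=a$, and $L_a(r,\cdot)$ of the law of $S$ given $R=r,\ X=a$. Let $\Omega$ be the space of doubly infinite paths
$$\dots,r_0,s_0,r_1,s_1,\dots$$
with entries in $\Delta$. Give the edge between $r_j$ and $s_j$ the label 0, and the edge between $s_j$ and $r_{j+1}$ the label 1. Let $\theta$ be the shift with $r_j(\theta\omega)=r_{j+1}(\omega)$ and $s_j(\theta\omega)=s_{j+1}(\omega)$.

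To *grow* a path from one entry, fill in the others successively, moving outward in both directions with independent choices. Use $K_a$ when leaving an $s$-entry along an edge labelled $a$, and $L_a$ when leaving an $r$-entry.

Draw $S$ from its law under $\lambda$, and grow $A$ from $s_0=S$. Draw $X$ according to $S$, independently of the growth, and put $B=\theta^XA$ and $R=r_0(B)$. Then $(S,X,R)$ has law $\lambda$ and $P(X=\cdot\mid A)=S$. Given $(S,X,R)$, the rest of the path is grown outward from the edge that joins $S$ to $R$.

We get exactly the same description if we first draw $R$, grow $B$ from $r_0=R$, draw $X$ according to $R$, and put $A=\theta^{-X}B$. Hence $P(X=\cdot\mid B)=R$ as well. ∎

This is the only place where we use the restriction to two symbols. With three, the path would be a tree.

**LEMMA 2.** *Given a block of length $N$ and $\varepsilon>0$, there is a block of some length $N'$, divisible by $N$, with two properties. Its output has entropy less than $N'(h+\varepsilon)$. When its word is cut into consecutive pieces of length $N$, each piece has the law of the original word.*

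We postpone the proof and first draw the consequences.

PROOF OF THEOREMS 1 AND 3. Given a block $Q$, string together independent copies of its word and place the origin uniformly at random in one of them. This gives an ergodic law $\mu_Q$ for a sequence $(S_t,X_t,R_t)_{t\in\mathbb Z}$. Let $\mathcal K$ be the weak closure of all the $\mu_Q$. It is compact and metrizable, and nonempty by Lemma 1.

Under every $\mu\in\mathcal K$ the triple at time 0 has law $\lambda$, and
$$P(X_0=\cdot\mid S_0,X_{<0})=S_0,\qquad P(X_0=\cdot\mid R_0,X_{>0})=R_0.\tag{2}$$
Indeed, the first equation says that
$$E\big[(1_{\{X_0=a\}}-S_0(a))\,f(S_0,X_{-n},\dots,X_{-1})\big]=0$$
for all $a$, $n$ and continuous $f$. This holds for each $\mu_Q$ and passes to limits. The second equation is similar.

Let $e(\mu)=\inf_n H(X_1,\dots,X_n)/n$. The set $\{\mu\in\mathcal K: e(\mu)<h+\varepsilon\}$ is open in $\mathcal K$. To see that it is dense, take a block $Q$ of length $N$ and apply Lemma 2 to $m$ independent copies of $Q$ placed end to end. The resulting block $Q'$ has $e(\mu_{Q'})<h+\varepsilon$. A window of $w$ consecutive times lies inside one piece of length $mN$, except with probability at most $w/(mN)$. So $\mu_{Q'}\to\mu_Q$ as $m\to\infty$.

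The ergodic laws form a $G_\delta$ set, and it is dense in $\mathcal K$ because it contains the $\mu_Q$. By Baire's theorem some ergodic $\mu\in\mathcal K$ has $e(\mu)\le h$. For this $\mu$, by (2),
$$h\ge H(X_0\mid X_{<0})\ge H(X_0\mid S_0,X_{<0})=h.$$
Thus $X_0$ and $S_0$ are conditionally independent given $X_{<0}$, and (2) gives $S_0=P(X_0=\cdot\mid X_{<0})$. In the same way $R_0=P(X_0=\cdot\mid X_{>0})$. So $(X_t)$ realizes $\lambda$.

For the density assertion, partition $\Delta$ into finitely many small cells and replace each guess by its conditional expectation given its cell. The new law is coherent, finitely supported, close to $\lambda$, and nearly balanced. To balance it, mix in a small amount of the coherent law in which $X$ is uniform, one guess is the uniform vector, and the other is the point mass at $X$. ∎

Three further lemmas prepare the proof of Lemma 2. We enlarge the probability space whenever necessary.

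**LEMMA 3.** *Let $(Z_i,M_i)$ be independent copies of $(Z,M)$, where $M$ is finite-valued and $Z$ is standard Borel. Write $\mathbf Z,\mathbf M$ for the first $n$ of them. Let $b_n=nH(M\mid Z)+O(1)$ be nonnegative integers. Then there is a string $U$, uniform on $\{0,1\}^{b_n}$ and independent of $\mathbf Z$, with $H(U\mid\mathbf M)=o(n)$.*

PROOF. Put $\kappa=H(M\mid Z)$. If $\kappa=0$, use independent bits. Otherwise fix $0<\delta<\kappa$ and put $b=\lfloor n(\kappa-\delta)\rfloor$.

Let $q$ be the conditional law of $\mathbf M$ given $\mathbf Z$, and let $q'$ be its restriction to points of mass at most $2^{-n(\kappa-\delta/2)}$. By the law of large numbers, the expected total mass $|q'|$ tends to 1. For a uniformly random function $f$ from the values of $\mathbf M$ to $\{0,1\}^b$, computing variances gives
$$E_f\sum_u\big|q'(f^{-1}u)-2^{-b}|q'|\big|\le\Big(2^b\sum_m q'(m)^2\Big)^{1/2}\le2^{-n\delta/4}.$$
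Hence for some fixed $f$, the conditional law of $f(\mathbf M)$ given $\mathbf Z$ is at expected variation distance $o(1)$ from uniform.

A maximal coupling, conditional on $\mathbf Z$, gives a uniform string that is independent of $\mathbf Z$ and equals $f(\mathbf M)$ with probability $1-o(1)$. By Fano's inequality its entropy given $\mathbf M$ is $o(n)$. Append $b_n-b=\delta n+O(1)$ independent bits, and let $\delta\to0$ slowly. ∎

The next lemma says that random choices made along the way can all be made in advance.

**LEMMA 4.** *Let $Z$ be standard Borel, and let $\eta_1,Y_1,\dots,\eta_\ell,Y_\ell$ be finite-valued. There is a finite-valued $\Xi$ such that, for each $j$, the variable $\eta_j$ is a function of $(\Xi,Y_{<j})$, and the law of $Y_j$ given $(Z,\Xi,Y_{<j})$ equals its law given $(Z,\eta_{\le j},Y_{<j})$.*

PROOF. Fix versions of all the conditional laws. Starting from $Z$, construct $\Xi=(\xi_w)$, indexed by the sequences $w=(y_1,\dots,y_{j-1})$ with $1\le j\le\ell$, in order of length. Draw $\xi_w$ from the law of $\eta_j$ given $Z$, given $Y_{<j}=w$, and given that the earlier $\eta$'s are the values already drawn at the proper prefixes of $w$.

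Once $\Xi$ is complete, successively set $\eta_j=\xi_{Y_{<j}}$ and draw $Y_j$ from its law given $(Z,\eta_{\le j},Y_{<j})$. The probability of $Y_{<j}=w$ given $(Z,\Xi)$ involves only $Z$ and the entries at proper prefixes of $w$. So $\eta_j$ has the correct law given $(Z,\eta_{<j},Y_{<j})$, and the whole of $(Z,\eta,Y)$ has its original law. Attach $\Xi$ to the original space by its conditional law given these variables. ∎

A block $(A,Y,B)$ determines a Markov chain that goes back and forth. Draw $A_1$ from the law of $A$. Given $A_j$, draw $(Y_j,B_j)$ from the law of $(Y,B)$ given $A=A_j$; this is a *forward step*. Given $B_j$, draw $(A_{j+1},Y_j')$ from the law of $(A,Y)$ given $B=B_j$; this is a *return step*. Both $(A_j,Y_j,B_j)$ and $(A_{j+1},Y_j',B_j)$ have the law of the block.

Each of the $k$ coordinates in $\Omega$ moves along its $\theta$-orbit. Its *position* is the sum of the exponents applied so far.

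**LEMMA 5.** *In the first $2\ell$ steps, each coordinate visits an expected number $O(\sqrt\ell)$ of positions. The constant depends only on $D$.*

PROOF. Let $d_j$ and $d_j'$ be the exponents belonging to $(A_j,B_j)$ and $(A_{j+1},B_j)$. The position after $2j$ steps is $\sum_{i\le j}(d_i-d_i')$.

Given $B_i$, the variables $d_i$ and $d_i'$ have the same mean $m_i$. The $d_i'-m_i$ are martingale differences as $i$ increases, and the $d_i-m_i$ are martingale differences as $i$ decreases. Both are bounded by $2D$. Doob's inequality, applied to each sequence, bounds the expected largest distance from 0 by $O(\sqrt\ell)$. Positions after an odd number of steps differ from these by at most $D$. ∎

PROOF OF LEMMA 2. We will output the $Y_j$ from many back-and-forth chains, and add side information $G$ that makes nearly all the other choices of the chains predictable without disturbing calibration. We then reuse $G$ so often that its entropy is negligible.

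*The side information.* Let the *record* $M$ of the block consist of $Y$, the $F$-coordinates of $A$ and $B$, and the $k$ exponents. It is finite-valued and determines $Y$. By (1),
$$H(M\mid A,Y)+H(M\mid B)=H(M\mid B,Y)+H(M\mid A).\tag{3}$$

Run $n$ independent copies of the chain for $2\ell$ steps, and use boldface for $n$-tuples. Let $\mathbf M_j$ and $\mathbf M_j'$ be the records of the $j$th forward and return steps. Lemma 3 supplies four uniform strings, each of entropy $o(n)$ given the indicated record.

| String | Record | Independent of | Length, up to $O(1)$ |
|---|---|---|---|
| $U_j$ | $\mathbf M_j$ | $(\mathbf A_j,\mathbf Y_j)$ | $nH(M\mid A,Y)$ |
| $V_j$ | $\mathbf M_j$ | $(\mathbf B_j,\mathbf Y_j)$ | $nH(M\mid B,Y)$ |
| $U_j'$ | $\mathbf M_j'$ | $\mathbf B_j$ | $nH(M\mid B)$ |
| $V_j'$ | $\mathbf M_j'$ | $\mathbf A_{j+1}$ | $nH(M\mid A)$ |

Given the step to which it belongs, each string is drawn independently of everything else. The steps with their strings therefore still form a Markov chain: what comes before any $\mathbf A_j$ or $\mathbf B_j$ is conditionally independent of what comes after it. *Round $j$* consists of the $j$th forward and return steps and their four strings.

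By (3) we may choose the lengths so that $C_j=(U_j,U_j')$ and $W_j=(V_j,V_j')$ are equally long. With $\oplus$ denoting bitwise addition modulo 2, put
$$G_j=W_j\oplus C_{j+1},\qquad G=(G_1,\dots,G_{\ell-1}).$$

*Calibration.* We claim that
$$\begin{aligned}P(\mathbf Y_j=\cdot\mid G,\mathbf A_{\le j},\mathbf Y_{<j})&=P(\mathbf Y_j=\cdot\mid\mathbf A_j),\\ P(\mathbf Y_j=\cdot\mid G,\mathbf B_{\ge j},\mathbf Y_{>j})&=P(\mathbf Y_j=\cdot\mid\mathbf B_j).\end{aligned}\tag{4}$$

By the table and the Markov property, $C_j$ is uniform and is independent of $\mathbf A_j$, $\mathbf Y_j$ and the earlier rounds taken together. So the law of $\mathbf Y_j$ given $\mathbf A_j$, $C_j$ and the earlier rounds is its law given $\mathbf A_j$. These data determine $G_1,\dots,G_{j-1}$. Moreover, each $G_i$ is uniform and independent of rounds $1,\dots,i$, because $C_{i+1}$ is. Hence $(G_j,\dots,G_{\ell-1})$ is independent of rounds $1,\dots,j$. This proves the first equation.

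Similarly, $V_j$ is independent of $\mathbf B_j$, $\mathbf Y_j$ and all later steps with their strings, taken together. So the law of $\mathbf Y_j$ given $\mathbf B_j$, $V_j$ and those later steps and strings is its law given $\mathbf B_j$. These data determine $G_j,\dots,G_{\ell-1}$. Each $W_i$, and hence each $G_i$, is uniform and independent of the rounds after $i$. Therefore $(G_1,\dots,G_{j-1})$ is independent of rounds $j,\dots,\ell$. This proves the second equation.

*Entropy.* Fix $\delta>0$. For a finite-valued Borel function $\varphi$ on $\Omega$, put
$$\psi(\omega_1,\dots,\omega_k,f)=(\varphi(\omega_1),\dots,\varphi(\omega_k),f).$$
By martingale convergence we can choose $\varphi$ so that
$$H(M\mid\psi(A))\le H(M\mid A)+\delta,\qquad H(M\mid\psi(B))\le H(M\mid B)+\delta.$$

Apply the chain rule, conditionally on $G$, to the list that begins with $C_1$ and continues, for $j=1,\dots,\ell$, with
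$$\psi(\mathbf A_j),\quad\mathbf M_j,\quad\psi(\mathbf B_j),\quad\mathbf M_j',\quad W_j.$$
The terms $C_1$ and $\psi(\mathbf A_1)$ contribute $O(n)$. When round $j\ge2$ begins, $C_j=W_{j-1}\oplus G_{j-1}$ is already known. Thus $\mathbf M_j$ contributes at most
$$\begin{aligned}H(\mathbf M_j\mid\psi(\mathbf A_j),U_j)&\le H(\mathbf M_j\mid\psi(\mathbf A_j))+H(U_j\mid\mathbf M_j)-H(U_j)\\&\le n\big(H(M\mid A)+\delta-H(M\mid A,Y)\big)+o(n)\\&=n(Nh+\delta)+o(n).\end{aligned}$$
The same calculation with $U_j'$ shows that $\mathbf M_j'$ contributes at most $n\delta+o(n)$. The term $W_j$ contributes $o(n)$.

At each remaining $\psi$ term, the preceding records give the $F$-coordinates and all the positions. The value of $\varphi$ on a coordinate is already known unless that coordinate is at a new position. By Lemma 5, these terms contribute $O(n\sqrt\ell)$ in total, with a constant depending only on the block and $\varphi$. Altogether,
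$$H(\mathbf Y_1,\dots,\mathbf Y_\ell\mid G)\le n\ell(Nh+2\delta)+\ell\,o(n)+O(n\sqrt\ell).$$
Choose $\delta$ small, then $\ell$ large, then $n$ large, so that
$$H(\mathbf Y_1,\dots,\mathbf Y_\ell\mid G)<n\ell N(h+\varepsilon/2).\tag{5}$$

*The new block.* Given $\mathbf A_1$, there are only finitely many possibilities for $\mathbf A_j$. Choose a finite-valued Borel function $\eta_j$ of $(\mathbf A_1,\mathbf A_j)$ that, together with $\mathbf A_1$, determines $\mathbf A_j$. Lemma 4, applied to $Z=(\mathbf A_1,G)$, the $\eta_j$ and the $\mathbf Y_j$, gives a variable $\Xi$. The same construction in reverse time, starting from $(\mathbf B_\ell,G)$, gives a variable $\Xi'$. Put
$$A^*=(\mathbf A_1,G,\Xi),\qquad Y^*=(\mathbf Y_1,\dots,\mathbf Y_\ell),\qquad B^*=(\mathbf B_\ell,G,\Xi'),$$
where the $n$ components of each $\mathbf Y_j$ are written consecutively.

Condition (i) holds with the bound $2\ell D$. By Lemma 4 and (4), the law of $\mathbf Y_j$ given $(A^*,\mathbf Y_{<j})$ is its law given $\mathbf A_j$, which is a product over the $n$ chains. Likewise, its law given $(B^*,\mathbf Y_{>j})$ is its law given $\mathbf B_j$. So the word of $(A^*,Y^*,B^*)$ consists of the words of the $n\ell$ individual forward steps. Each of these has the law of the original word, and (ii) follows.

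Finally, take $p$ copies of $(A^*,Y^*,B^*)$ that share the same $G$ and are conditionally independent given $G$. Place them end to end. Since $G$ is part of both $A^*$ and $B^*$, the result is a block whose word consists of the words of the copies. Its output has entropy at most $H(G)+pH(Y^*\mid G)$. By (5), this is less than $pn\ell N(h+\varepsilon)$ for large $p$. ∎

It remains to show that on a tree the conclusion itself can fail.

PROOF OF THEOREM 2. *The law.* Let $\Gamma$ be the free product of three groups of order 2. It acts by shifts on $\Omega=\{0,1\}^\Gamma$, preserving the fair product measure $\mu$. Write $T_1,T_2,T_3$ for the involutions given by its generators.

Enumerate $\Gamma$, so that points of $\Omega$ become binary sequences. Let $b_a(\omega)$ be the lexicographically smaller of $\omega$ and $T_a\omega$. For a small $\gamma>0$, put
$$c_a(\omega)=1+\gamma\sum_{j\ge1}3^{-j}\,b_a(\omega)_j\quad(a=1,2),\qquad c_3(\omega)=1,$$
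$$s(\omega)=\frac{(c_1(\omega),c_2(\omega),c_3(\omega))}{c_1(\omega)+c_2(\omega)+c_3(\omega)}.$$
The vector $s(\omega)$ determines $c_1$ and $c_2$, and hence the two sets $\{\omega,T_1\omega\}$ and $\{\omega,T_2\omega\}$. For almost every $\omega$ their intersection is $\{\omega\}$. So there is a Borel map $v$ with $v(s(\omega))=\omega$ almost everywhere.

Let $(A,X)\in\Omega\times\{1,2,3\}$ have law proportional to $c_a(\omega)\,\mu(d\omega)$, and put $B=T_XA$. Since $T_a$ preserves both $\mu$ and $c_a$, the pair $(B,X)$ has the same law as $(A,X)$. Thus the law $\lambda$ of $(s(A),X,s(B))$ is coherent and balanced. Its average entropy $h$ tends to $\log_23$ as $\gamma\to0$. Fix $\gamma$ so small that
$$\tau:=\sqrt{2(\log_23-h)}<1-\sqrt{17/18}.\tag{6}$$

*Two copies of a realization.* Suppose that a stationary process $(X_t)$ realizes $\lambda$. Its entropy is $h$. Let $S_t,R_t$ be its two guesses at time $t$, and put $A_t=v(S_t)$ and $B_t=v(R_t)$. Then $A_t$ is a function of $X_{<t}$, $B_t$ is a function of $X_{>t}$, and $B_t=T_{X_t}A_t$ almost surely.

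Let $W=(X_1,\dots,X_L)$, and let $(\tilde X_t)$ be a conditionally independent copy of the process given $W$. The two processes agree at times $1,\dots,L$. By the chain rule and conditional independence,
$$\sum_{t=1}^L\big(h-H(X_t\mid X_{<t},\tilde X_{<t})\big)=I(W;\tilde X_{\le0}\mid X_{\le0})\le I(W;\tilde X_{\le0})=H(W)-Lh=o(L).$$
The summands are nonnegative, and the same estimate holds in reverse time. We can therefore choose $t=t(L)\in[L/3,2L/3]$ with
$$H(X_t\mid A_t,\tilde A_t)\ge h-o(1),\qquad H(X_t\mid B_t,\tilde B_t)\ge h-o(1).\tag{7}$$

Let $\nu$ and $\nu'$ be the laws of $(A_t,\tilde A_t)$ and $(B_t,\tilde B_t)$. Conditioning on the finitely many values of $W$ shows that both are absolutely continuous with respect to $\mu\times\mu$. Let $f$ and $g$ be the square roots of their densities.

Let $\nu_a$ and $\nu_a'$ be the parts of $\nu$ and $\nu'$ coming from the event $X_t=a$. With $T_a$ acting on both coordinates, $\nu_a'=T_a\nu_a$. By (7) and Pinsker's inequality, both $\sum_a\|\nu_a-\nu/3\|_1$ and $\sum_a\|\nu_a'-\nu'/3\|_1$ are at most $\tau+o(1)$. Consequently
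$$\frac13\sum_a\|f\circ T_a-g\|_2^2\le\frac13\sum_a\|T_a\nu-\nu'\|_1\le2\tau+o(1).$$
Put $\Pi f=\frac13\sum_af\circ T_a$. Since $f$ and $g$ are unit vectors,
$$\|\Pi f\|_2\ge\langle\Pi f,g\rangle\ge1-\tau-o(1).\tag{8}$$

*The contradiction.* The coordinate of $A_t$ at the identity of $\Gamma$ is a function of $X_{<t}$. By stationarity and martingale convergence, it equals a function of $X_1,\dots,X_{t-1}$ except with probability $o(1)$. The same function serves for $\tilde A_t$. So $\nu$ gives mass $1-o(1)$ to the set of pairs that agree at the identity, a set of $(\mu\times\mu)$-measure $\frac12$. By Cauchy–Schwarz,
$$m:=\int f\,d(\mu\times\mu)\le\sqrt{1/2}+o(1).$$

The nonconstant Walsh functions on $\Omega\times\Omega$ form an orthonormal basis for the functions of mean zero, and $\Gamma$ permutes them with finite stabilizers. This representation is therefore contained in a multiple of the regular representation. In the regular representation $\Pi$ is the simple random walk operator of the 3-regular tree, whose norm is $2\sqrt2/3$ (Kesten [9]). It follows that
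$$\|\Pi f\|_2^2\le m^2+\tfrac89(1-m^2)\le\tfrac{17}{18}+o(1).$$
For large $L$ this contradicts (6) and (8). ∎
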